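\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand\thesection{\Roman{section}}
\def\t{\theta}
\def\l{\lambda}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf Bailout Stigma and Selective Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the two-period lemons model of Che, Choe, and Rhee (2024), with a log-concave quality density and a partially frozen market. Their main theorem states that one secret bailout offer is optimal among all menus and disclosure policies. We show that, whenever intervention is worthwhile, a generous public offer combined with a lower confidential offer has an equilibrium with strictly higher welfare. For outcomes with nonrandom quantities, the class they study, we find the exact optimum and show that two such offers attain it. If firms may also join the public list without selling, the gain from intervention nearly doubles for some distributions. As the cost of public funds approaches the level at which intervention stops paying, this policy is asymptotically optimal among all first-period mechanisms, including random ones. Throughout, only asset sales fund projects and the government selects the equilibrium.
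\end{abstract}

\noindent A government that rescues firms in a crisis must decide whether to name them. Public purchases revive a frozen market by removing its worst assets (Philippon and Skreta (2012), Tirole (2012)). For the same reason, a firm known to have sold to the government will find its next round of funding more expensive. It is natural to conclude that the government should keep all names secret if it can.

Che, Choe, and Rhee (2024), henceforth CCR, give a formal version of this conclusion.\footnote{Theorem and lemma numbers for CCR refer to the arXiv version, 2006.05640.} Their firms need funding twice, and the government buys assets only the first time. It may offer any menu of prices, without rationing, and release any information about who accepted what. Their Theorem 5 states that a single secret offer is optimal, as is a single transparent offer that induces what they call delayed stimulation. The theorem rests on the claim that no bailout can enlarge the set of firms that invest in both periods.

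We show that this set can be enlarged within CCR's own class of policies, and we solve for the resulting optimum. The government makes a \textbf{public offer} at a high price and names the firms that take it. It also makes a \textbf{confidential offer} at a lower price. The worst firms take the confidential offer and later pass for strong firms that refused help. Buyers can bear the losses on them because they profit from the strong firms. With the worst firms gone from the public list, the firms on that list later sell at a price above the \emph{laissez-faire} price. In this way a first-period intervention relieves adverse selection in the second period too.

We work under CCR's assumptions of a log-concave density and a partial freeze, and obtain three results. The first two concern outcomes in which a firm's type determines how many units it sells, as in CCR's mechanism design problem.

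First, two inequalities describe exactly how far the set of repeat investors can be enlarged (Theorem \ref{thm:frontier}). One says that the strong firms can cover the losses on the worst ones. The other says that buyers do not wish to bid for still stronger firms. The second inequality disappears if firms may \emph{enroll}, that is, join the public list without selling.

Second, whenever intervention is worthwhile, the optimum is attained by two offers and strictly exceeds the welfare of every secret bailout (Theorem \ref{thm:opt}). CCR's bound remains valid for single offers, for secret menus, and for menus that reveal participation. All of these are therefore strictly suboptimal. In CCR's uniform example, with a deadweight loss of one half per dollar of public funds, the gain from intervention rises by $43.75\%$.

Third, we bound welfare over all first-period mechanisms, allowing rationing, side payments, and random quantities (Theorem \ref{thm:random}). Two offers with enrollment attain this bound asymptotically as the cost of funds rises to the level at which intervention stops paying. The best secret bailout always captures one half of the gain available to a government that could buy in both periods. In the limit, our policy captures $9/10$ of that gain for the uniform distribution, and a share arbitrarily close to one for suitable power distributions.

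Section \ref{sec:model} sets out the model and Section \ref{sec:prelim} the benchmarks. Section \ref{sec:selective} characterizes what selective disclosure can implement, and Section \ref{sec:opt} derives the optimal policy. Sections \ref{sec:lit} and \ref{sec:concl} discuss related work and conclude. Longer proofs are in the Appendix.

\section{Model}\label{sec:model}

The environment is that of CCR. There is a unit mass of firms. A firm of type $\t$ has one unit of an asset worth $\t$ available for sale in each period $t=1,2$. Types are private and have cdf $F$ on $[0,1]$. The density $f$ is continuous on $[0,1]$, and is positive, continuously differentiable, and log-concave on $(0,1)$.

In each period the firm has a project with cost $I>0$ and net return $S>0$. Only the sale of that period's unit can fund it. A sale at price $p\ge I$ thus gives the firm a net gain of $p+S-\t$, while a sale at $p<I$ gives $p-\t$. The buyer gains $\t-p$. There is no discounting, except in Remark \ref{rem:delta}.

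The government acts only in $t=1$. It commits to a \emph{policy}, which is a menu of options, each carrying a distribution over public signals about the firm. One option is to \emph{decline}, which involves no sale and no payment. Short-lived private buyers then make offers. Each firm chooses an option and, if it does not sell to the government, may sell privately. In $t=2$, new buyers observe each firm's signal, but no private offers or sales, and make offers. We consider two classes of policies.

\begin{description}
\item[Purchase policies.] Each option other than declining is a sure sale at a stated price no lower than the \emph{laissez-faire} price. Signal distributions are unrestricted. This is CCR's class.
\item[General policies.] Each option other than declining is an arbitrary lottery over a payment, a signal, and whether the unit is bought and the project thereby funded.
\end{description}

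In \emph{equilibrium}, firms optimize, and buyers break even in $t=1$ and conditional on the signal in $t=2$. As in CCR, no buyer may have an offer that a positive mass of firms strictly wish to accept and that at least breaks even. A second-period offer can be addressed to any set of signals. We take all strategies to be measurable and all payments integrable, and we ignore null sets of firms. A policy \emph{implements} an outcome if the outcome arises in some equilibrium.

Let $Q(\t)$ be the expected number of units sold by type $\t$. Let $D$ be the deficit, that is, government payments less the value of the assets acquired. Each dollar of deficit causes a deadweight loss $\l\ge0$. Omitting the constant $2\E[\t]$, welfare is
\[
W=S\int_0^1 Q\,dF-\l\max\{D,0\}.
\]
An outcome is \emph{deterministic} if the number of units a firm sells is a function of its type. Signals may still be random. CCR impose this property by taking $Q(\t)\in\{0,1,2\}$.

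\section{Preliminary Analysis}\label{sec:prelim}

\subsection{Laissez-faire}

Write $h=F/f$ and $\Phi(y)=\int_0^yF(\t)\,d\t$. A buyer who pays $y-S$ to all types in $[u,y]$ earns
\[
\Pi_u(y)=\int_u^y(\t+S-y)\,dF(\t).
\]
Put $\Pi=\Pi_0=SF-\Phi$. We use the following routine consequences of log-concavity (see Bagnoli and Bergstrom (2005) for related facts).

\begin{lemma}\label{lem:lc}\
\begin{description}
\item[(i)] $h'>0$ on $(0,1)$.
\item[(ii)] If $\Pi_u(y)=0$ and $u<y$, then $\Pi_u>0$ on $(u,y)$ and $\Pi_u'<0$ on $[y,1]$.
\item[(iii)] If $\Pi(y)=0$ and $y>0$, then $\Pi$ is strictly concave on $[y,1]$.
\end{description}
\end{lemma}
\begin{proof} See Appendix \ref{app:lc}. \end{proof}

We assume $S<1-\E[\t]$. Then $\Pi(S)>0>\Pi(1)$, so $\Pi$ has a unique root $\t_0\in(0,1)$. We also assume $p_0:=\t_0-S\ge I$. This is CCR's partial freeze. Without intervention, types below $\t_0$ sell at $p_0$ in each period.

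\subsection{Secret Bailout}

Define
\[
w(y)=SF(y)+\l\Pi(y)=(1+\l)SF(y)-\l\Phi(y).
\]
Since $w'=f\,[(1+\l)S-\l h]$, the function $w$ rises strictly up to a unique maximizer $\t^*\le 1$ and falls strictly after it. Moreover, $\t^*>\t_0$ if and only if
\[
\l<\hat\l:=\frac{S}{h(\t_0)-S}.
\]
The denominator is positive because $\Pi'(\t_0)<0$. Let $U(\t)$ be the equilibrium net gain of type $\t$. The next lemma is the envelope calculation used by CCR.

\begin{lemma}\label{lem:env}
In every equilibrium of a general policy, $Q$ is nonincreasing, $U(\t)=U(1)+\int_\t^1Q(y)\,dy$, and
\[
W\le\int_0^1w'(\t)Q(\t)\,d\t.
\]
Equality holds if $U(1)=0$ and $D\ge0$.
\end{lemma}
\begin{proof}
Any type can copy the entire strategy of type $\t$. So $U$ is convex and Lipschitz, with subgradient $-Q(\t)$ at $\t$. This gives the first two claims. Private buyers lose money on sales at prices below $I$, so every equilibrium sale funds a project. Since buyers break even,
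\[
D=\int_0^1(U-SQ)\,dF=U(1)-\int_0^1\Pi'Q\,d\t.
\]
Now use $\max\{D,0\}\ge D$ and $U(1)\ge0$.
\end{proof}

A deterministic outcome is therefore described by cutoffs $(a,b)$, with $a\le b$. Types below $a$ sell twice, types in $(a,b)$ sell once, and the rest never sell. Its welfare is at most $w(a)+w(b)$.

Suppose $\l<\hat\l$. A secret offer at $\t^*-S$ leaves the second period as under \emph{laissez-faire} and implements $(\t_0,\t^*)$ (CCR, Theorem 2). Its welfare is
\[
W_{\rm sec}=w(\t_0)+w(\t^*),
\]
which is the optimal value according to CCR's Theorem 5. \emph{Laissez-faire} yields $2w(\t_0)$, and a government able to repeat the secret offer in $t=2$ would obtain $2w(\t^*)$. Thus $W_{\rm sec}$ lies halfway between the two.

\section{Selective Disclosure and Stigma}\label{sec:selective}

\subsection{Two-Offer Equilibria}

To exceed $W_{\rm sec}$, a deterministic outcome must have $a>\t_0$. The types below such an $a$ are not worth $a-S$ on average, so some of the worst must be set apart. For $a\ge\t_0$, define $z=z(a)\in[0,a-S)$ by
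\begin{equation}\label{eq:z}
\int_z^a(\t+S-a)\,dF=0.
\end{equation}
The integral is strictly increasing in $z$ on $[0,a-S]$, nonpositive at $0$, and positive at $a-S$. So $z(a)$ is unique and continuous, and $z(\t_0)=0$.

The \emph{two-offer policy} for $(a,b)$ has a public offer at $b-S$ and a confidential offer at $a-S$. The government names the takers of the public offer and discloses nothing else. The policy \emph{with enrollment} adds the option of being named without any sale or payment. Table \ref{tab} shows the behavior we will support. It involves a cutoff $e\in[a,b]$ and a share $\xi\in[0,1)$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Types & $t=1$ & Named & $t=2$\\
\hline
$[0,z]$ and a share $\xi$ of $(z,a]$ & confidential offer & no & sell at $b-S$\\
the rest of $(z,a]$ & public offer & yes & sell at $a-S$\\
$(a,e]$ & public offer & yes & no sale\\
$(e,b]$ & no sale & no & sell at $b-S$\\
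$(b,1]$ & no sale & only if enrolled & no sale\\
\hline
\end{tabular}
\caption{The two-offer equilibrium}\label{tab}
\end{table}

Two conditions matter:
\begin{align}
\int_0^{z(a)}(\t+S-b)\,dF+\int_e^b(\t+S-b)\,dF&\ \ge\ 0,\tag{B}\label{B}\\
\Pi(a)+\int_e^b(\t+S-a)\,dF&\ \ge\ (b-a)Sf(b).\tag{C}\label{C}
\end{align}
Condition \eqref{B} concerns breaking even: profits on the holdouts must cover losses on the worst firms. Condition \eqref{C} concerns competition. In the equilibrium of Table \ref{tab}, its left side is $b-a$ times the mass of unnamed sellers. If that mass were below $Sf(b)$, a buyer would gain by raising her bid to attract types just above $b$.

\begin{theorem}[Implementable outcomes]\label{thm:frontier}
Consider a deterministic outcome $(a,b)$ with $\t_0<a\le b\le1$.
\begin{description}
\item[(i)] Some purchase policy implements it if and only if there is $e\in[a,b]$ that satisfies \eqref{B} and, when $b<1$, also \eqref{C}. In that case the two-offer policy implements it.
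\item[(ii)] Some general policy implements it if and only if there is $e\in[a,b]$ that satisfies \eqref{B}. In that case the two-offer policy with enrollment implements it.
\end{description}
In both cases the two-offer equilibrium has welfare $w(a)+w(b)$.
\end{theorem}
\begin{proof} See Appendix \ref{app:frontier}. \end{proof}

Enrollment helps because some of the strongest firms, which never trade, can join the public list at no cost to themselves. A higher bid for unnamed firms then attracts fewer good assets and ceases to be profitable. The next result shows that some improvement is possible even without enrollment.

\begin{corollary}\label{cor}
Fix $b\in(\t_0,1]$.
\begin{description}
\item[(i)] The two-offer policy implements $(a,b)$ for every $a>\t_0$ close enough to $\t_0$.
\item[(ii)] A single public offer at $b-S$ implements $(\t_0,b)$, with a positive mass of firms selling only in $t=2$.
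\end{description}
\end{corollary}
\begin{proof} See Appendix \ref{app:cor}. \end{proof}

The equilibrium in part (ii) is CCR's delayed stimulation equilibrium. Their Theorem 4 gives its existence for offers above a threshold. Part (ii) gives it for every offer between $p_0$ and $1-S$.

\begin{remark}[Discounting]\label{rem:delta}
CCR consider limits of equilibria as the weight $\delta<1$ on second-period payoffs tends to one. The behavior and second-period prices in Theorem \ref{thm:frontier} form an equilibrium for every $\delta\in(0,1]$, if the confidential and public prices are changed to $\delta a+(1-\delta)e-S$ and $\delta b+(1-\delta)e-S$. This is checked at the end of Appendix \ref{app:frontier}.
\end{remark}

\subsection{Uniform Distribution Example}\label{sec:uniform}

Take CCR's example: $F(\t)=\t$, $S=1/4$, and $I=1/10$. Then $\t_0=1/2$ and $p_0=1/4$. Let the public offer be $1/2$ and the confidential offer $5/16$. In Table \ref{tab}, set
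\[
z=\tfrac1{16},\qquad a=e=\tfrac9{16},\qquad b=\tfrac34,\qquad \xi=0.
\]
This equilibrium can be checked by hand. A firm that sells twice receives $13/16$ by either route, and a firm that sells once receives $1/2$. These payments give the cutoffs $a$ and $b$.

The named firms, $(1/16,9/16]$, have mean quality $5/16$. All of them sell in $t=2$, so a higher bid loses money. The unnamed sellers, $[0,1/16]\cup(9/16,3/4]$, have mass $1/4$ and mean quality $1/2$. Raising their price by $\eps\le1/4$ earns
\[
-\tfrac{\eps}{4}+\eps\left(\tfrac14-\tfrac\eps2\right)=-\tfrac{\eps^2}{2}<0,
\]
and larger increases attract no further sellers. Finally, a first-period buyer must bid some $p>5/16$ to tempt anyone. She then attracts every type below $p+S$ and loses money, because $p>p_0$.

Here $a>\t_0$, contrary to Lemma 2(i) of CCR. The proof of that lemma equates the mean second-period price of the firms that sell twice with their mean quality. Buyers, however, break even on all sellers with a given signal, and these can include firms that sell only in $t=2$. In the example, firms that sell twice receive $1/3$ on average in $t=2$, while their mean quality is $9/32$.

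\section{The Optimal Bailout Policy}\label{sec:opt}

\subsection{Deterministic Outcomes}

Theorem \ref{thm:frontier} reduces the choice of a menu and a disclosure policy to the choice of three numbers. With both maxima taken over $\t_0\le a\le e\le b\le1$, define
\begin{align*}
W_P&=\max\{w(a)+w(b):\ \text{\eqref{B} holds, and \eqref{C} holds if } b<1\},\\
W_E&=\max\{w(a)+w(b):\ \text{\eqref{B} holds}\}.
\end{align*}
Both feasible sets are nonempty and compact.

Call a purchase policy \emph{secret} if all options, including declining, have the same signal distribution. Say that it \emph{reveals participation} if some set of signals has probability one under every offer and probability zero under declining.

\begin{theorem}[Optimal bailout]\label{thm:opt}
If $\l\ge\hat\l$, laissez-faire is optimal among all equilibria of all general policies. If $\l<\hat\l$, the following hold for deterministic outcomes.
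\begin{description}
\item[(i)] The highest welfare under purchase policies is $W_P$, and a two-offer policy attains it. The highest welfare under general policies is $W_E$, and a two-offer policy with enrollment attains it.
\item[(ii)] $W_{\rm sec}<W_P\le W_E$. In either class, every optimal outcome has $\t_0<a<b$.
\item[(iii)] If a purchase policy has a single offer, is secret, or reveals participation, then $a\le\t_0$ and $W\le W_{\rm sec}$. Every such policy is strictly suboptimal.
\end{description}
\end{theorem}
\begin{proof} See Appendix \ref{app:opt}. \end{proof}

CCR's threshold for intervention is thus unchanged, and so is their finding that transparent menus are suboptimal. What changes is the optimal policy below the threshold. It needs at least two offers, and it must disclose something without separating all recipients from nonrecipients. Secrecy is costly here because the government does not set second-period prices. If it says nothing, competition fixes the second-period price at $p_0$.

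Return to Section \ref{sec:uniform} and let $\l=1/2$. Then $w(y)=3y/8-y^2/4$ and $\t^*=3/4$. In units of $1/1024$, welfare is $256$ under \emph{laissez-faire}, $272$ under the best secret bailout, and $279$ under the two offers. The gain rises from $16$ to $23$.

These two offers attain both $W_P$ and $W_E$. Since $b=\t^*$ and $a=9S/4<\t^*$, it is enough to show that \eqref{B} forces $a\le9S/4$. For the uniform distribution, $z=a-2S$, and \eqref{B} is weakest at $e=\max\{a,b-S\}$. If $b-a\le S$, it reads $a\le b(6S-b)/(4S)$, and the right side is at most $9S/4$. If $b-a>S$, it reads $z(b-S-z/2)\le S^2/2$. The second factor exceeds $2S$, so $z<S/4$.

\subsection{Random Outcomes}

We now drop the requirement that outcomes be deterministic. For $\l<\hat\l$, measure welfare by the share
\[
\sigma(W)=\frac{W-2w(\t_0)}{2w(\t^*)-2w(\t_0)}
\]
of the gain from buying in both periods. Thus $\sigma(W_{\rm sec})=1/2$. Let $W^*$ be the supremum of welfare over all equilibria of all general policies, and put $\rho=Sf(\t_0)/F(\t_0)\in(0,1)$.

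\begin{theorem}[Unrestricted mechanisms]\label{thm:random}\
\begin{description}
\item[(i)] For every $\l<\hat\l$,
\[
W^*\le\overline W:=\max\{w(a)+w(b):\ 0\le a\le b\le 1,\ \Phi(a)\le SF(b)\}<2w(\t^*).
\]
\item[(ii)] Two offers with enrollment are asymptotically optimal as $\l\uparrow\hat\l$:
\[
\lim_{\l\uparrow\hat\l}\sigma(W_E)=\lim_{\l\uparrow\hat\l}\sigma(W^*)=\frac{(1+\rho)^2}{2(1+\rho^2)}>\frac12=\lim_{\l\uparrow\hat\l}\sigma(W_P).
\]
\end{description}
\end{theorem}
\begin{proof} See Appendix \ref{app:random}. \end{proof}

For small interventions, then, the relative advantage of two offers over secrecy vanishes without enrollment. With enrollment, rationing and lotteries add only a vanishing share of the gain.

If $F(\t)=\t^n$ with $n\ge1$, then $\t_0=(n+1)S$ and $\rho=n/(n+1)$. The limiting share is $9/10$ for $n=1$ and $25/26$ for $n=2$. It tends to one as $n$ grows, with $S$ and $I$ chosen to keep the freeze partial. Hence the gain from the best first-period policy is always less than twice the gain from the best secret bailout, and no smaller constant holds for all log-concave densities.

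\section{Related Literature}\label{sec:lit}

The closest paper is CCR, which extends the static bailout models of Philippon and Skreta (2012) and Tirole (2012). We take from it the model, the envelope approach to welfare, and the insight that strong firms may refuse a bailout and thereby raise the later price for all firms that look like them. In CCR's delayed stimulation equilibrium, the early sellers who share that price first sell to private buyers, and their mean quality is $p_0$. Our confidential offer replaces those buyers with the government, which can take a loss and so can direct the benefit to the worst firms.

Pooling very weak types with strong ones is a known idea in information design. It appears in Goldstein and Leitner (2018) for stress tests, and in Di Giovan Paolo and Higueras (2025) for competitive lemons markets. Their designers observe quality, whereas ours must elicit it from firms that remain free to refuse the later price. In this respect our problem is one of mechanism design with an aftermarket, as in Calzolari and Pavan (2006) and Dworczak (2020).

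Disclosure in crises is also studied by Faria-e-Castro, Martinez, and Philippon (2017), who weigh adverse selection against runs, and by Gorton and Ordo\~nez (2020), who make a case for secret lending. Anbil and Vossmeyer (2017) and Hu and Zhang (2019) examine how banks sort between two facilities that differ in stigma. Here two facilities emerge as the solution to a design problem in which any number is allowed.

\section{Conclusion}\label{sec:concl}

In CCR's model, a government that intervenes once and selects the equilibrium does strictly better by naming some recipients than by naming all or none, provided that intervention is worthwhile. For deterministic outcomes, one public and one confidential offer are optimal among purchase policies. Adding enrollment makes them optimal among general policies.

Two questions remain open. We have not found the exact optimum over random outcomes for a fixed $\l<\hat\l$; it lies between $W_E$ and $\overline W$. Nor do we claim unique implementation. Firms that sell twice are indifferent between the two offers, and our equilibrium has them sort by type, as indifferent firms do in CCR's short-lived stimulation equilibria. How much of the gain survives unfavorable equilibrium selection is a separate problem.

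\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anbil, S., and A. Vossmeyer (2017). ``Liquidity from Two Lending Facilities.'' Finance and Economics Discussion Series 2017-117, Federal Reserve Board.
\item Bagnoli, M., and T. Bergstrom (2005). ``Log-Concave Probability and Its Applications.'' \emph{Economic Theory} 26.
\item Calzolari, G., and A. Pavan (2006). ``Monopoly with Resale.'' \emph{RAND Journal of Economics} 37.
\item Che, Y.-K., C. Choe, and K. Rhee (2024). ``Bailout Stigma.'' \emph{Journal of Finance} 79, doi:10.1111/jofi.13386; arXiv:2006.05640.
\item Di Giovan Paolo, A., and J. Higueras (2025). ``Persuasion in Lemons Markets.'' arXiv:2510.01413.
\item Dworczak, P. (2020). ``Mechanism Design with Aftermarkets: Cutoff Mechanisms.'' \emph{Econometrica} 88.
\item Faria-e-Castro, M., J. Martinez, and T. Philippon (2017). ``Runs versus Lemons: Information Disclosure and Fiscal Capacity.'' \emph{Review of Economic Studies} 84.
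\item Goldstein, I., and Y. Leitner (2018). ``Stress Tests and Information Disclosure.'' \emph{Journal of Economic Theory} 177.
\item Gorton, G., and G. Ordo\~nez (2020). ``Fighting Crises with Secrecy.'' \emph{American Economic Journal: Macroeconomics} 12.
\item Hu, Y., and H. Zhang (2019). ``Overcoming Borrowing Stigma: The Design of Lending-of-Last-Resort Policies.'' Working paper.
\item Philippon, T., and V. Skreta (2012). ``Optimal Interventions in Markets with Adverse Selection.'' \emph{American Economic Review} 102.
\item Tirole, J. (2012). ``Overcoming Adverse Selection: How Public Intervention Can Restore Market Functioning.'' \emph{American Economic Review} 102.
\end{list}}

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix: Proofs}

In any equilibrium, let $p(s)$ be the best second-period offer after signal $s$, or zero if there is none. Define the cutoff $c=c(s)$ to be $p(s)+S$ if $p(s)\ge I$, and $p(s)$ otherwise. A firm sells in $t=2$ if $\t<c$ and does not if $\t>c$.

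Call a firm's first-period strategy a \emph{plan}. A type $y$ that follows a given plan and then acts optimally obtains
\begin{equation}\label{eq:plan}
v(y)=\tau-qy+\E(c-y)^+.
\end{equation}
Here $q\in[0,1]$ is the probability of a first-period sale. The numbers $\tau$ and $q$ and the distribution of $c$ depend on the plan but not on $y$. We have $v\le U$, with equality at every type that uses the plan.

\section{Proof of Lemma \ref{lem:lc}}\label{app:lc}

We first show that $Ff'<f^2$ on $(0,1)$. This is clear where $f'\le0$. If $r=f'(y)/f(y)>0$, log-concavity gives $f(\t)\le f(y)\exp(-r(y-\t))$. Integrating over $[0,y]$ yields $F(y)<f(y)/r$, as required.

It follows that $h_u=(F-F(u))/f$ has derivative $1-(F-F(u))f'/f^2>0$ on $(u,1)$. The case $u=0$ is (i).

Next, $\Pi_u'=Sf-F+F(u)=f\,(S-h_u)$. If $\Pi_u(u)=\Pi_u(y)=0$, then $\Pi_u'$ vanishes at a point of $(u,y)$. It is positive before that point and negative after it. This includes the endpoint $1$, where $\Pi_u'(1)=F(u)-1$ if $f(1)=0$. This proves (ii).

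For (iii), part (ii) gives $Sf<F$ on $[y,1)$. Where $f'>0$, we have $Sf'<Sf^2/F<f$. Hence $\Pi''=Sf'-f<0$ throughout $[y,1)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:frontier}}\label{app:frontier}

\noindent\textbf{Necessity.} Fix an equilibrium of a general policy with deterministic outcome $(a,b)$, where $a>\t_0$.

\medskip
\noindent\emph{Step 1. Types in $(0,a)$ have $c\ge a$. Types in $(a,b)$ that sell in $t=2$ have $c\ge b$.}

Let $J$ be either interval, and let $\t\in J$ use a plan with payoff $v$. By Lemma \ref{lem:env}, $U$ is affine on $J$. So $v-U$ is convex and nonpositive on $J$, and vanishes at an interior point. It therefore vanishes on all of $J$. By \eqref{eq:plan}, $\E(c-y)^+$ is affine in $y\in J$, so the distribution of $c$ has no mass in $J$. A seller has $c\ge\t$, and the claim follows.

\medskip
\noindent\emph{Step 2. Condition \eqref{B} holds.}

For $\t<b$, let $x(\t)$ be the probability that type $\t$ has $c\ge b$. By Step 1, the second-period sellers with $c<b$ are exactly the types below $a$ with such signals, and they are paid at least $a-S$. Sellers with $c\ge b$ are paid at least $b-S$. Buyers break even on each group, so
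\begin{align}
\int_0^a(1-x(\t))(\t+S-a)\,dF&\ge0,\label{eq:low}\\
\int_0^bx(\t)(\t+S-b)\,dF&\ge0.\label{eq:high}
\end{align}
Choose $e\in[a,b]$ with $F(b)-F(e)=\int_a^bx\,dF$. Moving this mass to the top of $[a,b]$ shows that
\begin{equation}\label{eq:rearr}
\int_a^bxg\,dF\le\int_e^bg\,dF\quad\text{for every increasing } g.
\end{equation}
Let $z=z(a)$ and $\kappa=(b-S-z)/(a-S-z)\ge1$. Multiply \eqref{eq:low} by $\kappa$, add \eqref{eq:high}, and apply \eqref{eq:rearr}:
\[
0\le\int_0^a\bigl[\kappa(1-x)(\t+S-a)+x(\t+S-b)\bigr]dF+\int_e^b(\t+S-b)\,dF.
\]
The coefficient of $x(\t)$ in the bracket is $(\kappa-1)(z-\t)$. The first integral is therefore largest when $x=1$ on $[0,z]$ and $x=0$ on $(z,a]$. By \eqref{eq:z}, it then equals $\int_0^z(\t+S-b)\,dF$. This proves \eqref{B}.

\medskip
\noindent\emph{Step 3. Under a purchase policy, declining leads to $c\ge b$ almost surely. If $b<1$, then \eqref{C} holds with the same $e$.}

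Put $m=\int_0^bx\,dF$. The sum of \eqref{eq:low} and \eqref{eq:high} can be written as
\begin{equation}\label{eq:mass}
\Pi(a)+\int_a^bx(\t)(\t+S-a)\,dF\ge(b-a)m.
\end{equation}
Since $\Pi(a)<0$, a positive mass of types in $(a,b)$ sell in $t=2$. They sell only once, so their plan is to decline and make no first-period sale. The outcome is deterministic, so this plan leads to a second-period sale with probability one. Let $\pi_0$ be the signal distribution after declining. Step 1 gives $c\ge b$ almost surely under $\pi_0$.

Suppose $b<1$. All types above $b$ decline and never sell, so $c=b$ almost surely under $\pi_0$. Let a buyer offer $b-S+\eps$ to all firms with $c=b$. The existing sellers among them have mass at most $m$ and yield zero profit at $b-S$. The offer also attracts all types in $(b,b+\eps)$. Its profit is at least
\[
-\eps m+\Pi_b(b+\eps)=\eps\,[Sf(b)-m]+o(\eps).
\]
Equilibrium requires $m\ge Sf(b)$. With \eqref{eq:mass} and \eqref{eq:rearr}, this gives \eqref{C}.

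\bigskip
\noindent\textbf{Sufficiency.} If $a=b>\t_0$, then \eqref{B} reads $\Pi(a)\ge0$, which is false. So we may take $a<b$. For later use, the construction also allows $a=\t_0$.

\medskip
\noindent\emph{Step 4. Choice of $e$ and $\xi$.}

Replace $e$ by the smallest point of $[a,b]$ that satisfies \eqref{B}. This preserves \eqref{C} if it held. The left side of \eqref{B} is largest at $e=\max\{a,b-S\}$, so the new $e$ is below $b$. Let $L\ge0$ be the left side of \eqref{B} at the new $e$, and set
\[
\xi=\frac{L}{(b-a)(F(a)-F(z))}.
\]
If $e>a$, then $L=0$ and $\xi=0$. If $e=a$, then \eqref{eq:z} gives
\begin{equation}\label{eq:L}
L=\Pi(b)+(b-a)(F(a)-F(z)),
\end{equation}
so $\xi<1$.

Let firms act as in Table \ref{tab}, for now with nobody enrolling. First-period buyers make no offer. Second-period buyers offer $a-S$ to named firms and $b-S$ to the others. They break even on the named firms by \eqref{eq:z}. On the others they earn $L-\xi(b-a)(F(a)-F(z))=0$.

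\medskip
\noindent\emph{Step 5. Firms and first-period buyers do not deviate.}

The confidential offer, the public offer, declining, and enrolling yield, respectively,
\[
a-\t+(b-\t)^+,\qquad b-\t+(a-\t)^+,\qquad(b-\t)^+,\qquad(a-\t)^+.
\]
Each is at most $U(\t)=(a-\t)^++(b-\t)^+$, and the prescribed choice attains this bound.

A private sale at $p$ yields at most $p+S-\t+(b-\t)^+$. If $p\le a-S$, no firm strictly wants it. If $p>a-S$, it attracts exactly the types below $p+S$. The buyer then earns at most $\Pi(\min\{p+S,1\})<0$.

\medskip
\noindent\emph{Step 6. Second-period buyers do not deviate if $b=1$ or \eqref{C} holds.}

Only higher bids can tempt a firm. Raising a cutoff beyond $1$ attracts no further sellers and lowers profit, so it suffices to consider cutoffs $y\le1$.

The named firms are a share $1-\xi$ of $(z,e]$. A bid with cutoff $y>a$ earns
\[
(1-\xi)\int_z^{\min\{y,e\}}(\t+S-y)\,dF.
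\]
For $y\le e$ the integral is $\Pi_z(y)$, which is negative by Lemma \ref{lem:lc}(ii). For $y>e$ it is less than $\Pi_z(e)\le0$.

Let $m>0$ be the mass of unnamed sellers. Both \eqref{eq:low} and \eqref{eq:high} hold with equality, and hence so does \eqref{eq:mass}. Thus \eqref{C} is equivalent to $m\ge Sf(b)$. For $y\in(b,1]$, strict concavity of $\Pi$ gives
\begin{equation}\label{eq:tangent}
\Pi_b(y)=\Pi(y)-\Pi(b)+(y-b)F(b)<(y-b)Sf(b).
\end{equation}
A bid to unnamed firms with cutoff $y$ therefore earns $\Pi_b(y)-(y-b)m<0$.

\medskip
\noindent\emph{Step 7. With enrollment, \eqref{C} is not needed.}

Suppose $b<1$ and $m<Sf(b)$. Let a share $\gamma=m/(Sf(b))$ of each type above $b$ decline, and let the rest enroll. Steps 4 and 5 are unaffected, as are bids with cutoff at most $b$. Take $y\in(b,1]$. A bid to unnamed firms earns $\gamma\Pi_b(y)-(y-b)m$, which is negative by \eqref{eq:tangent}.

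The named types below $b$ have mass $F(b)-m$, and they yield a loss already at cutoff $b$. By \eqref{eq:tangent}, a bid to named firms with cutoff $y$ earns less than
\[
-(y-b)(F(b)-m)+(1-\gamma)(y-b)Sf(b)=(y-b)\Pi'(b)<0.
\]

In both constructions, $U(1)=0$ and $D=-\Pi(a)-\Pi(b)>0$. Lemma \ref{lem:env} gives $W=w(a)+w(b)$. \hfill$\square$

\medskip
\noindent\textbf{Verification of Remark \ref{rem:delta}.} At the adjusted prices, each payoff listed in Step 5 is multiplied by $\delta$, and the two offers yield a further $(1-\delta)(e-\t)$. The prescribed choices remain optimal, since exactly the types below $e$ take an offer. The gain from switching to a private sale at $p\ge I$ is
\[
p+S-\t-\delta(a-\t)^+-(1-\delta)(e-\t)^+.
\]
This is constant on $[0,a]$ and strictly decreasing afterward. An offer that tempts anyone therefore attracts an interval $[0,y]$ with $a<y\le p+S$, and earns at most $\Pi(y)<0$. Offers below $I$ tempt nobody. The second period is unchanged. \hfill$\square$

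\section{Proof of Corollary \ref{cor}}\label{app:cor}

Take $a=\t_0$, so that $z(a)=0$, and let $e_0=\max\{\t_0,z(b)\}$. By the definition of $z(b)$, condition \eqref{B} holds strictly for all $e\in(e_0,b)$.

We claim that \eqref{C} holds strictly at $e_0$. If $e_0=\t_0$, its left side minus its right side is $\Pi(b)-(b-\t_0)\Pi'(b)$. By strict concavity, this exceeds $\Pi(\t_0)=0$. If $e_0=z(b)$, the difference is
\[
(b-\t_0)\,[F(b)-F(e_0)-Sf(b)]=-(b-\t_0)\Pi_{e_0}'(b),
\]
which is positive by Lemma \ref{lem:lc}(ii).

Fix $e$ slightly above $e_0$. Both conditions hold strictly at $a=\t_0$, and by continuity they hold for slightly larger $a$. Theorem \ref{thm:frontier} gives (i).

For (ii), apply Steps 4--6 with $a=\t_0$. The confidential offer is at $p_0$. Its takers, if any, are a share $\xi$ of $[0,\t_0]$ and have mean quality $p_0$. Private buyers can therefore make this offer in place of the government and break even. Signals and firms' payoffs are unchanged, and the types in $(e,b]$ sell only in $t=2$. \hfill$\square$

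\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

Equilibria do not depend on $\l$, and the welfare of each is nonincreasing in $\l$. At $\l=\hat\l$ we have $\t^*=\t_0$, so Lemma \ref{lem:env} and $0\le Q\le2$ give $W\le2w(\t_0)=2SF(\t_0)$. This is \emph{laissez-faire} welfare, which proves the claim for $\l\ge\hat\l$. Now let $\l<\hat\l$.

\medskip
\noindent\textbf{Proof of Parts (i) and (ii).} If $a\le\t_0$, then $W\le w(a)+w(b)\le W_{\rm sec}$. Corollary \ref{cor}(i), with $b=\t^*$, gives a feasible pair with $\t_0<a<\t^*$. So $W_P>W_{\rm sec}$. Every maximizer in either program thus has $a>\t_0$, and then $a<b$ by \eqref{B}. The remaining claims follow from Theorem \ref{thm:frontier} and Lemma \ref{lem:env}.

\medskip
\noindent\textbf{Proof of Part (iii).} Suppose a purchase policy implements $(a,b)$ with $a>\t_0$. We show that it has none of the three properties. We use the notation of Steps 1--3 in Appendix \ref{app:frontier}.

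Let $\bar c$ be the mean of $c$ under $\pi_0$. By Step 3, some type $\t\in(a,b)$ has $U(\t)=\bar c-\t$. Lemma \ref{lem:env} then gives $U(\t)=\bar c+a-2\t$ on $[0,a]$.

A firm that sells privately in $t=1$, say at price $p$, has $\t<b$ and draws its signal from $\pi_0$. It therefore sells again, and so $\t<a$. Its payoff is $p+S+\bar c-2\t$, which forces $p=a-S$. Let $G$ be the event that a firm has $\t<a$ and sells to the government. Since first-period buyers break even,
\begin{equation}\label{eq:G}
\E[(\t+S-a)\mathbf 1_G]=\Pi(a)<0.
\end{equation}

Let $\Sigma$ be a set of signals with $\pi_0(\Sigma)=0$. Firms with these signals have sold to the government, so they sell in $t=2$ exactly when they belong to $G$. By Step 1 they are then paid at least $a-S$. Hence
\begin{equation}\label{eq:GS}
\E[(\t+S-a)\mathbf 1_G\mathbf 1_{s\in\Sigma}]\ge0.
\end{equation}
If the policy reveals participation, we can take $\Sigma$ to have probability one under every offer. Then \eqref{eq:GS} contradicts \eqref{eq:G}.

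Now take $\Sigma=\{s:c(s)<b\}$, which is $\pi_0$-null by Step 3. A positive mass of firms have signals in $\Sigma$, since otherwise \eqref{eq:high} would read $\Pi(b)\ge0$. So the policy is not secret.

Finally, suppose that it has a single offer, with signal distribution $\pi_1$. Then $\pi_1(\Sigma)>0$, and the signal is independent of the type given $G$. The left side of \eqref{eq:GS} equals $\pi_1(\Sigma)\Pi(a)<0$, a contradiction. \hfill$\square$

\section{Proof of Theorem \ref{thm:random}}\label{app:random}

\noindent\textbf{Proof of Part (i).} Fix any equilibrium. Let $V(\t)=\E[(c-\t)^+\mid\t]$ be the second-period gain of type $\t$. For $y\ge\t$ and any plan used by $\t$, we have $U(\t)-U(y)\le v(\t)-v(y)$. By \eqref{eq:plan}, averaging over these plans gives
\[
\int_\t^yQ(u)\,du\le y-\t+V(\t).
\]
Since $Q$ is nonincreasing, maximizing over $y\in[\t,1]$ yields $V(\t)\ge\int_\t^1(Q(u)-1)^+du$.

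Second-period buyers break even, so $\int V\,dF$ equals $S$ times the mass of second-period sales. Type $\t$ sells in $t=2$ with probability at most $\min\{Q(\t),1\}$. Changing the order of integration, we obtain
\begin{equation}\label{eq:agg}
\int_0^1(Q-1)^+F\,d\t\le S\int_0^1\min\{Q,1\}\,dF.
\end{equation}

Suppose $0\le g\le1$ and $\int g\,dF=F(y)$. Because $h$ is increasing,
\[
\int_0^1gF\,d\t=\int_0^1gh\,dF\ge\int_0^yh\,dF=\Phi(y),
\quad\text{and hence}\quad\int_0^1w'g\,d\t\le w(y).
\]
Define $a\le b$ by $F(a)=\int(Q-1)^+dF$ and $F(b)=\int\min\{Q,1\}\,dF$. Apply the last display to $g=(Q-1)^+$ and to $g=\min\{Q,1\}$, which sum to $Q$. Then \eqref{eq:agg} gives $\Phi(a)\le SF(b)$, and Lemma \ref{lem:env} gives $W\le w(a)+w(b)$. So $W^*\le\overline W$.

The feasible set for $\overline W$ is compact. It excludes $(\t^*,\t^*)$, because $\Pi(\t^*)<0$. Hence $\overline W<2w(\t^*)$.

\medskip
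\noindent\textbf{Proof of Part (ii).} Let $d=\t^*-\t_0$, which tends to zero as $\l\uparrow\hat\l$. The function $w''$ is jointly continuous in $(\l,\t)$, and at $(\hat\l,\t_0)$ it equals $-k$, where $k=\hat\l f(\t_0)h'(\t_0)>0$. Uniformly for bounded $\alpha$,
\[
w(\t^*)-w(\t_0+\alpha d)=\tfrac k2d^2\,[(1-\alpha)^2+o(1)].
\]
Writing $a=\t_0+\alpha d$ and $b=\t_0+\beta d$, with $\alpha$ and $\beta$ bounded, we get
\begin{equation}\label{eq:share}
\sigma(w(a)+w(b))=1-\tfrac12\bigl[(1-\alpha)^2+(1-\beta)^2\bigr]+o(1).
\end{equation}

This expansion applies to the maximizers defining $\overline W$ and $W_P$. Indeed, both values are at least $2w(\t_0)$, so $w(a)$ and $w(b)$ are within $O(d^2)$ of $w(\t^*)$. The function $w$ is single-peaked, and for $\l$ near $\hat\l$ it satisfies $w''\le-k/2$ on a fixed neighborhood of $\t_0$. So $a$ and $b$ are within $O(d)$ of $\t^*$.

Since $\Phi(\t_0)=SF(\t_0)$, the constraint $\Phi(a)\le SF(b)$ implies $\alpha\le\rho\beta+o(1)$. The squared distance from $(1,1)$ to the half-plane $\alpha\le\rho\beta$ is $(1-\rho)^2/(1+\rho^2)$. By \eqref{eq:share},
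\[
\limsup\sigma(\overline W)\le1-\frac{(1-\rho)^2}{2(1+\rho^2)}=\frac{(1+\rho)^2}{2(1+\rho^2)}.
\]

For the reverse inequality, fix $0<\alpha<\rho\beta$ and take $e=a$. Since $z(a)\to0$, equation \eqref{eq:L} shows that the left side of \eqref{B} is
\[
d\,[\beta\,\Pi'(\t_0)+(\beta-\alpha)F(\t_0)]+o(d)=d\,F(\t_0)(\rho\beta-\alpha)+o(d).
\]
This is positive for small $d$, so the pair is feasible for $W_E$. Now let $(\alpha,\beta)$ approach $\frac{1+\rho}{1+\rho^2}(\rho,1)$, the point of the half-plane nearest to $(1,1)$. By \eqref{eq:share}, $\liminf\sigma(W_E)$ is at least the same constant. Since $W_E\le W^*\le\overline W$, the first two limits follow.

Finally, a maximizer for $W_P$ has $b<1$ when $d$ is small, and so satisfies \eqref{C}. Lowering $e$ to $a$ preserves \eqref{C}, which then reads $\Pi(b)\ge(b-a)\Pi'(b)$. Expanding at $\t_0$ gives $\alpha\,\Pi'(\t_0)\ge o(1)$, so $\alpha\le o(1)$. By \eqref{eq:share}, $\limsup\sigma(W_P)\le1/2$. Since $W_P>W_{\rm sec}$, the limit is $1/2$. \hfill$\square$

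\end{document}
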